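# Explanations with Guarantees: The Sample Complexity of Recovering Softmax-Routed Pathways from Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Explainable networks such as SparXnet predict with a sum of $K$ pathways, each of which routes the features through a softmax and applies a trainable one-dimensional function. Users read the routing weights and the plotted functions, but generalization bounds only concern their sum. We determine how many samples are needed for the pathways themselves to be correct, without assuming that they are separated or linearly independent.

Fix $K\ge2$, a well-specified model with bounded Lipschitz functions, and $d$ Gaussian features with known covariance. The task is to recover the pathways at a small angular resolution $\delta$ and a small error $\eta$, up to polynomials of degree $2K-2$. If $d\ge\eta^{-2}$ or $\delta\le\eta$, its worst-case sample complexity is of exact order
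$$\eta^{-2}\big(d_{\rm eff}\,\delta^{-2K}+\delta^{-(4K-2)}\big),$$
where $d_{\rm eff}$ equals $d$ in low dimension and has order $(\delta\eta)^{-2}\log d$ in high dimension. Lowering the degree $2K-2$ makes the cost exponential in a power of $1/\eta$. We also prove a dimension-free stability inequality, and use it to give a checkable condition under which an accurate fit has the correct explanation. For fixed $d$ and $\eta$, the exponent $4K-2$ remains sharp for bounded features whose unknown density is bounded below on a ball.

## 1 Introduction

In medicine and lending, a model is often chosen because its parts can be inspected. Neural additive models (Agarwal et al., 2021) and additive index networks (Vaughan et al., 2018) are designed for this purpose. A practitioner sees which features enter each part, looks at a curve, and draws a conclusion about the process behind the data.

Ledent and Liu (2025) proposed SparXnet, in which a softmax chooses the input of each of $K$ trainable Lipschitz functions. Their sample complexity bound for prediction is linear in $K$ and logarithmic in the number of features. They also observed that the softmax may fail to saturate, and that several pathways may cover the same features. In these situations pathways can nearly cancel, so two networks can make almost identical predictions while displaying different explanations.

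This paper asks how much data is needed before the explanation can be trusted. The same question arises in projection pursuit regression, where recovery guarantees are usually proved by assuming that the directions are well separated. That assumption excludes exactly the situations above, so we do not make it.

We obtain the following results for a well-specified model with fixed $K\ge2$.

- For Gaussian features with any known, nondegenerate covariance, we construct an estimator of the pathways. Its sample size matches a lower bound for independent features up to a constant depending only on $K$, provided $d\ge\eta^{-2}$ or $\delta\le\eta$ (Theorem 1). Pathways are compared up to polynomials of degree $2K-2$, and this degree cannot be lowered at polynomial cost (Proposition 5).
- For Gaussian features, we bound the disagreement between two explanations by the disagreement between their predictions, with the optimal power of the resolution (Theorem 3 and Corollary 4). In particular, an accurate fit has the right explanation if it saturates on $K$ well-conditioned features and its curves are far from low-degree polynomials.
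- For bounded features in fixed dimension, with an unknown density bounded below on a ball, resolution $\delta$ at fixed error costs $\Theta(\delta^{-(4K-2)})$ samples (Theorem 6).

These results are statistical. We do not claim that the estimators are computationally efficient.

Section 2 reviews earlier work, and Section 3 defines the recovery problem. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Related Works

Sums of ridge functions entered statistics through projection pursuit (Friedman and Stuetzle, 1981), and Chen (1991) obtained convergence rates for the regression function. It is classical that such a decomposition is unique only up to polynomials (Diaconis and Shahshahani, 1984; Buhmann and Pinkus, 1999). Yuan (2011) gives conditions for exact identifiability. Quantitative recovery results, such as those of Fornasier et al. (2021), Oko et al. (2024) and Liu (2025), rely on independence, incoherence or separation of the directions, and some use queries. They also provide efficient algorithms, which we do not. We know of no earlier matching bounds for recovering unknown ridge functions without such conditions.

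Recent work on additive networks treats differentiable feature selection (Kishimoto et al., 2026), approximation by projected models (Phan et al., 2026) and certified explanations of a given network (Bassan et al., 2026). Our question is whether the components of a fitted network agree with those that generated the data.

The closest results concern finite mixtures. Heinrich and Kahn (2018) and Wu and Yang (2020) established the rate $N^{-1/(4K-2)}$ for $K$ unseparated components from a known family. The same exponent governs super-resolution (Batenkov et al., 2021). Doss et al. (2023) proved the rate $(d/N)^{1/4}+N^{-1/(4K-2)}$ for Gaussian location mixtures. From this literature we borrow moment matching, polynomial interpolation, and the plan of reducing the dimension before estimating precisely. Our components, however, are unknown functions that may cancel each other. This changes the dimension term: at fixed $\eta$ and in the low-dimensional regime, our resolution is $(d/N)^{1/(2K)}+N^{-1/(4K-2)}$.

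Several other tools are also borrowed. Our interpolation lemma is a homogeneous variant of Kergin's (1980). Grouping tensor modes is standard in identifiability proofs (Allman et al., 2009). We use barycentric spanners (Awerbuch and Kleinberg, 2008) and uniform median-of-means estimates (Lugosi and Mendelson, 2019; Depersin, 2020).

## 3 Methodology

A *pathway* is a function $P(x)=g(W\cdot x)$, where $W$ lies in the closed probability simplex of $\mathbb R^d$ and $g:\mathbb R\to[-1,1]$ is 1-Lipschitz. The vertices of the simplex correspond to a saturated softmax. A *model* is a list of $K$ pathways, and it predicts with
$$F(x)=\sum_{k=1}^K g_k(W^k\cdot x).$$
This is the SparXnet architecture, with the output weights and bias absorbed into the $g_k$. We use the same letter for a model and its prediction function.

We observe $N$ independent copies of $(x,y)$, where $y=F(x)+\xi$, the model $F$ is unknown, and $\xi\sim\mathcal N(0,1)$ is independent of $x$. Except in Theorem 6, we take $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is known and positive definite with $\Sigma_{uu}\le1$. Its condition number is unrestricted.

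The distance between the directions of two pathways is
$$\rho(P,P')=\sqrt{1-\operatorname{Corr}(W\cdot x,\;W'\cdot x)^2}.$$
This is the sine of the angle between two lines, so it satisfies the triangle inequality.

We write $\|H\|$ for the $L^2$ norm under the feature distribution. We write $[H]_\ell$ for the $L^2$ distance from $H$ to the polynomials of degree less than $\ell$, and set $[H]=[H]_{2K-1}$.

Two models may order their pathways differently, or split one curve between nearly identical directions. We therefore compare them in groups.

**Definition.** A model $\hat F$ is *$(\delta,\eta)$-faithful* to $F$ if the $2K$ pathways of the two models can be partitioned into groups $I$, each of $\rho$-diameter at most $\delta$, such that
$$\sum_I\,[F_I-\hat F_I]\le\eta .$$
Here $F_I$ is the sum of the pathways of $F$ in $I$, and likewise for $\hat F_I$.

Thus each displayed effect must be matched by a true effect in nearly the same direction, and conversely.

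Let $N_\Sigma(\delta,\eta)$ be the smallest sample size at which some estimator, for every $F$, returns a $(\delta,\eta)$-faithful model with probability at least $3/4$. Unless stated otherwise, the constants $c,C>0$ and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$.

## 4 Theoretical Analysis

Define
$$s=\min\{d,\lceil(\delta\eta)^{-2}\rceil\},\qquad d_{\rm eff}=s\log(ed/s),\qquad \mathsf S=\frac1{\eta^2}\left(\frac{d_{\rm eff}}{\delta^{2K}}+\frac1{\delta^{4K-2}}\right).$$

**Theorem 1.** *Let $K,d\ge2$ and $0<\delta,\eta\le c$.*

1. *If $d\ge\eta^{-2}$ or $\delta\le\eta$, then $N_\Sigma(\delta,\eta)\lesssim\mathsf S$ for every $\Sigma$ as in Section 3. In the remaining case, the bound holds after adding $\eta^{-3}+d\eta^{-2}\log(1/\eta)$.*
2. *If $\Sigma$ is the identity, then $N_\Sigma(\delta,\eta)\gtrsim\mathsf S$.*

Substituting for $d_{\rm eff}$ gives two regimes.

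**Corollary 2.** *In the setting of Theorem 1, assume $d\ge\eta^{-2}$ or $\delta\le\eta$. Then*
$$\sup_\Sigma N_\Sigma(\delta,\eta)\asymp\begin{cases}\dfrac{d}{\eta^2\delta^{2K}}+\dfrac1{\eta^2\delta^{4K-2}}&\text{if } d\le(\delta\eta)^{-2},\\[3mm] \dfrac{\log d}{\eta^4\delta^{2K+2}}+\dfrac1{\eta^2\delta^{4K-2}}&\text{if } d\ge(\delta\eta)^{-3}.\end{cases}$$

The two terms have different origins.

- The first is the cost of finding the relevant combinations of features. The $K$ pathways of one model can hide a direction behind a cancellation of order $K$.
- The second is the cost of telling nearby pathways apart. Two competing models have $2K$ pathways between them, and these can cancel to order $2K-1$. This term does not depend on $d$.

The logarithmic dependence on $d$ therefore carries over from prediction to explanation, but $K$ now appears in the exponent. The lower bounds use only cosines. So in the range of Corollary 2, allowing arbitrary Lipschitz functions costs only a constant factor.

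Our next result is deterministic and applies however a model was trained. It needs no bound on the individual functions.

**Theorem 3.** *Let $H=P_1+\dots+P_m$, where $m\ge2$ and each $P_k$ is a square-integrable function of a nonzero linear form in the Gaussian vector $x$. Suppose $\rho(P_i,P_k)\ge\delta>0$ whenever $i\in I$ and $k\notin I$. Then, for every $\ell\ge m-1$,*
$$\Big[\sum_{k\in I}P_k\Big]_\ell\le C_m\min\{1,\delta\sqrt\ell\}^{-(m-1)}\,[H]_\ell ,$$
*where $C_m$ depends only on $m$.*

The loss in $\delta$ disappears at degrees $\ell\ge\delta^{-2}$. Smooth trends can thus be imitated by neighboring pathways much more easily than the fine structure of a sharp threshold.

**Corollary 4.** *Let the features be Gaussian, and let $F,\hat F$ be models with $\|F-\hat F\|\le\epsilon$.*

1. *For every $\delta\in(0,1]$, the model $\hat F$ is $(\delta,C\epsilon\delta^{-(2K-1)})$-faithful to $F$. The exponent $2K-1$ is optimal.*
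2. *Suppose the correlation matrix of the $K$ fitted indices $\hat W^k\cdot x$ has smallest eigenvalue at least $\lambda>0$, and $[\hat P_k]\ge a>0$ for all $k$. If $\epsilon\le c_{K,\lambda}a$, then after relabeling,*
$$\rho(P_k,\hat P_k)+\sqrt{\operatorname{Var}(P_k-\hat P_k)}\le C_{K,\lambda}\,\epsilon/a\qquad\text{for all }k.$$

In part 2, both $\lambda$ and $a$ can be computed from the fitted model, and the curves are determined up to additive constants. Without such a condition, the polynomial allowance is needed.

**Proposition 5.** *Let $K,d\ge2$, let $\Sigma$ be the identity, and let $0<\delta,\eta\le c$. If $[\,\cdot\,]_{2K-2}$ replaces $[\,\cdot\,]_{2K-1}$ in the definition of faithfulness, then at least $\frac18\exp(c\,\eta^{-1/(K-1)})$ samples are necessary.*

Finally, the exponent $4K-2$ does not depend on the features being Gaussian, or on their distribution being known.

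**Theorem 6.** *Fix $K,d\ge2$, $p_0\in(0,1]$ and a sufficiently small $\eta>0$. Let $\nu$ be uniform on the unit Euclidean ball, and measure faithfulness under $\nu$. Suppose the features have an unknown law $\mu$ on $[-1,1]^d$ with $\mu\ge p_0\nu$. For all sufficiently small $\delta$, order $\delta^{-(4K-2)}$ samples are necessary and sufficient for $(\delta,\eta)$-faithful recovery with probability $3/4$. The constants may depend on $K,d,p_0,\eta$.*

We briefly describe the proof of Theorem 1. In each Hermite degree, a model is a tensor of rank at most $K$. One sample estimates many linear measurements of this tensor, with an error that grows with $d_{\rm eff}$. A pilot model then selects a bounded number of measurements, which a second sample estimates with a dimension-free error.

The part that the selected measurements miss is small for the true model and for the fitted model *separately*. Controlling it therefore needs interpolation at only $K$ points. Interpolation at all $2K$ points is applied only to the dimension-free errors.

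## 5 Conclusion

For a fixed number of pathways and known Gaussian features, we determined the sample complexity of recovering the explanation of a well-specified SparXnet, in the range of Corollary 2. Overlapping pathways make the exponent of the resolution grow linearly with $K$. In contrast, an accurate fit with $K$ well-conditioned, clearly non-polynomial pathways certifies its own explanation. Efficient estimators, sharp constants for growing $K$, and sharp dimension dependence for unknown feature distributions remain open.

## References

- R. Agarwal et al. Neural additive models: interpretable machine learning with neural nets. *NeurIPS*, 2021.
- E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
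- A. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.
- S. Bassan et al. Provably explaining neural additive models. arXiv:2602.17530, 2026.
- D. Batenkov, G. Goldman, Y. Yomdin. Super-resolution of near-colliding point sources. *Inf. Inference*, 2021.
- M. Buhmann, A. Pinkus. Identifying linear combinations of ridge functions. *Adv. Appl. Math.*, 1999.
- H. Chen. Estimation of a projection-pursuit type regression model. *Ann. Statist.*, 1991.
- J. Depersin. Robust subgaussian estimation with VC-dimension. Preprint, 2020.
- P. Diaconis, M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.*, 1984.
- N. Doss, Y. Wu, P. Yang, H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.
- M. Fornasier, J. Vybíral, I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. *Inf. Inference*, 2021.
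- J. Friedman, W. Stuetzle. Projection pursuit regression. *JASA*, 1981.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 1995.
- Z. Guo, C.-H. Zhang. Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stoch. Process. Appl.*, 2022.
- P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*, 2018.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.
- P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory*, 1980.
- Y. Kishimoto, K. Yamanishi, T. Matsuda, S. Shirakawa. Neural additive and basis models with feature selection and interactions. arXiv:2606.19850, 2026.
- A. Ledent, P. Liu. Explainable neural networks with guarantees: a sparse estimation approach. arXiv:2501.02010, 2025.
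- A. Liu. Provably extracting the features from a general superposition. Preprint, 2025.
- G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Relat. Fields*, 2019.
- P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
- K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. *COLT*, 2024.
- N. Phan, Q. Du, J. Clayton, W. Sun. Projected neural additive models as universal approximators. arXiv:2611.10186, 2026.
- J. Vaughan et al. Explainable neural networks based on additive index models. Preprint, 2018.
- Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
- M. Yuan. On the identifiability of additive index models. *Statist. Sinica*, 2011.

## A Missing proofs

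The standard facts (C1)–(C6) used below are stated in Section A.6.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For nonzero vectors, $\rho$ denotes the sine of the angle between their lines.

Let $G=\Sigma^{-1/2}x$, and let $\phi_1,\dots,\phi_d$ be the columns of $\Sigma^{1/2}$, so that $|\phi_u|\le1$. A pathway has the form $g(\langle\omega,G\rangle)$, where its *index vector* $\omega$ lies in the convex hull of the $\phi_u$. Its direction is $w=\omega/|\omega|$. By (C1), the degree-$\ell$ Hermite tensor of a model is
$$T_\ell(F)=\sum_ka_{k\ell}\,w_k^{\otimes\ell}$$
for some real coefficients $a_{k\ell}$.

### A.1 Interpolation

Call $\Psi$ *homogeneous of degree $q$* if $\Psi(tz)=t^q\Psi(z)$ for all real $t$.

**Lemma 7.** *Let $q\ge\max\{1,m-1\}$. Let $\Psi:\mathbb R^p\to\mathbb R$ be homogeneous of degree $q$ and $C^{m-1}$ away from zero. Suppose its partial derivatives of orders $0,\dots,m-1$ are bounded by $M$ on the unit sphere. Then, for any $z_1,\dots,z_m\in\mathbb R^p$ and any vectors $b_k$ in a Euclidean space,*
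$$\Big|\sum_k\Psi(z_k)b_k\Big|\le C_{p,q}M\,\Big|\sum_kz_k^{\otimes q}\otimes b_k\Big|.$$

*Proof.* Discard the $z_k$ that vanish. For small $c=c_{p,q}$, a uniformly random unit vector $e$ satisfies $|\langle z_k,e\rangle|\ge c|z_k|$ for all $k$ with positive probability. Fix such an $e$.

After rescaling $z_k$ and $b_k$, we may assume $\langle z_k,e\rangle=1$. All the $z_k$ then lie in the convex set
$$\Omega=\{z:\langle z,e\rangle>1/2,\ |z|<2/c\}.$$
By homogeneity, the derivatives of $\Psi$ up to order $m-1$ are $O(M)$ on $\Omega$.

We claim that any function $f$ with these derivative bounds agrees at $z_1,\dots,z_m$ with a polynomial of degree at most $m-1$ whose coefficients are $O(M)$. For $m=1$, use a constant. For $m>1$, write
$$f(z)=f(z_1)+\sum_i(z-z_1)_i\,f_i(z),\qquad f_i(z)=\int_0^1\partial_if\big(z_1+t(z-z_1)\big)\,dt.$$
The derivatives of $f_i$ up to order $m-2$ are $O(M)$. By induction we can interpolate each $f_i$ at $z_2,\dots,z_m$, which proves the claim.

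Apply the claim to $\Psi$, and multiply each monomial of degree $i$ by $\langle z,e\rangle^{q-i}$. This gives a tensor $Q$ with $|Q|=O(M)$ and $\Psi(z_k)=\langle Q,z_k^{\otimes q}\rangle$ for all $k$. Contracting $\sum_k z_k^{\otimes q}\otimes b_k$ with $Q$ proves the lemma. ∎

When $\Psi$ takes values in a space of bounded dimension, we apply Lemma 7 coordinatewise.

**Lemma 8.** *Let $\ell\ge r\ge1$, $n=\lfloor\ell/r\rfloor$ and $\kappa=\min\{1,\delta\sqrt\ell\}$. Let $v_1,\dots,v_m$ satisfy $\rho(v_i,v_k)\ge\delta$ whenever $i\in I$, $k\notin I$ and both vectors are nonzero. Let $z_k\in\mathbb R^p$, $p\le m$, be the coordinates of the tensors $v_k^{\otimes n}$ in an orthonormal basis of their span.*

*There is a map $\Psi$, homogeneous of degree $r$, such that*
$$\Psi(z_k)=\mathbf 1_{\{k\in I\}}\,z_k^{\otimes r}.$$
*It is $C^{r-1}$ everywhere and smooth away from zero. On the punctured unit ball, its derivatives of order $i\le r$ are bounded by $C_{m,r}\kappa^{-i}$.*

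*Proof.* For nonzero vectors with $i\in I$ and $k\notin I$,
$$\rho(z_i,z_k)^2=1-\big(1-\rho(v_i,v_k)^2\big)^n\ge1-e^{-n\delta^2}\ge c_r\kappa^2 .$$
Fix a smooth function $\varphi$ with $\varphi(0)=1$ that vanishes on $[1,\infty)$. For $z\neq0$, set
$$\chi(z)=1-\prod_{k\in I,\ z_k\ne0}\Big(1-\varphi\big(\rho(z,z_k)^2/(c_r\kappa^2)\big)\Big),\qquad\Psi(z)=\chi(z)\,z^{\otimes r},$$
and put $\Psi(0)=0$. This map is homogeneous and has the required values.

Let $\Pi_k$ be the projection onto $z_k^\perp$. The $k$th factor above is a fixed smooth function, with bounded derivatives, of $\Pi_kz/(\kappa|z|)$. Hence the derivatives of $\Psi$ of order $i$ are $O(\kappa^{-i})$ on the unit sphere. By homogeneity they are $O(\kappa^{-i}|z|^{r-i})$ elsewhere. This gives both the derivative bounds and the regularity at zero. ∎

### A.2 Stability

*Proof of Theorem 3.* Take $r=m-1$ in Lemma 8, and write $\ell=rn+j$. Apply Lemma 7 with $b_k=a_kv_k^{\otimes j}$. For any real $a_k$ and any $v_k$ separated as in Lemma 8, we get
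$$\Big|\sum_{k\in I}a_kv_k^{\otimes\ell}\Big|\le C_m\min\{1,\delta\sqrt\ell\}^{-(m-1)}\Big|\sum_{k=1}^ma_kv_k^{\otimes\ell}\Big|.\tag{1}$$
Apply (1) to the Hermite tensors of every degree $\ell'\ge\ell$. Squaring and summing proves the theorem, by (C1). ∎

*Proof of Corollary 4.* For part 1, link two pathways when their distance is below $\delta/(2K)$. The connected components have diameter at most $\delta$ and are $\delta/(2K)$-separated. Apply Theorem 3 to each component, with $H=F-\hat F$ and $m=2K$. Optimality of the exponent is shown in Section A.4.

For part 2, the fitted directions are at pairwise distance at least $\sqrt\lambda$. Use part 1 with $\delta=\sqrt\lambda/2$, so that no group contains two fitted pathways. A group containing a fitted pathway must also contain a true one, since otherwise its error would be at least $a$. There are only $K$ true pathways. We therefore obtain a bijection with $[P_k-\hat P_k]\le C_{K,\lambda}\epsilon$.

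For $\ell\ge1$, the distance from $\hat w_k^{\otimes\ell}$ to the line through $w_k^{\otimes\ell}$ is at least $\rho(w_k,\hat w_k)$. Summing over degrees gives
$$a\,\rho(w_k,\hat w_k)\le[P_k-\hat P_k],$$
which is the required bound on the directions.

Choose the sign of $w_k$ so that $\langle w_k,\hat w_k\rangle\ge0$. Write $P_k=f_k(\langle w_k,G\rangle)$, where $f_k$ is 1-Lipschitz, and put $D_k=f_k(\langle\hat w_k,G\rangle)-\hat P_k$. Then
$$\|D_k-(P_k-\hat P_k)\|\le\sqrt2\,\rho(w_k,\hat w_k).$$
Since $a\le1$, it follows that $\|\sum_kD_k\|\le C_{K,\lambda}\epsilon/a$.

Let $R$ be the Gram matrix of the $\hat w_k$. By Schur's product theorem, its entrywise powers satisfy
$$R^{\circ\ell}-\lambda\,\mathrm{Id}=(R-\lambda\,\mathrm{Id})\circ R^{\circ(\ell-1)}\succeq0\qquad(\ell\ge1).$$
As in Guo and Zhang (2022), the Hermite expansion now gives $\lambda\sum_k\operatorname{Var}D_k\le\operatorname{Var}\sum_kD_k$. This completes the proof. ∎

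### A.3 Proof of Main Theorem: upper bound

We use two independent samples, each of size $N$. Put $r=2K-1$. Let $\gamma\in(0,1)$ be a small constant, chosen at the end. Constants that also depend on $\gamma$ are written $C_\gamma$. We assume that $N$ is at least $C_\gamma$ times the bound claimed in Theorem 1.

Set $\tau=\gamma\delta\eta$. Call a subspace *sparse* if it is spanned by at most $s_1=\min\{d,2K\lceil\tau^{-2}\rceil\}$ of the $\phi_u$. Call a vector sparse if it lies in such a subspace. Note that $s_1\log(ed/s_1)\le C_\gamma d_{\rm eff}$.

**Step 1: a preliminary predictor.** Let $\epsilon\in(0,1)$ and $s_0=\lceil\epsilon^{-2}\rceil$. By (C2), the index vectors have an $\epsilon$-net of size at most $\binom{d+s_0}{s_0}$.

The functions $g$ have a net of log-size $O(1/\epsilon)$ with pointwise error $O(\epsilon(1+t^2))$. To see this, use (C3) with accuracy $\epsilon(1+i^2)$ on each interval $[i,i+1)$, and use the zero function once that accuracy exceeds one.

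Combining these nets gives a uniformly bounded $O(\epsilon)$-net of all models in $L^2$. Take $\epsilon$ to be a small multiple of $\gamma\eta$. By (C4), least squares on the first sample gives a function $\tilde F$ with $\|\tilde F-F\|\le\gamma\eta$, with probability at least $0.99$, provided
$$N\ge C_\gamma\eta^{-2}\left(\eta^{-1}+\log\binom{d+s_0}{s_0}\right).$$

If $d\ge\eta^{-2}$, then $s\ge\eta^{-2}$ and the bracket is at most $C_\gamma d_{\rm eff}$. Otherwise $d_{\rm eff}=d$, and the bracket is at most $C_\gamma(\eta^{-1}+d\log(1/\eta))$. This gives the additional term in Theorem 1, which is $O(\mathsf S)$ when $\delta\le\eta$.

**Step 2: uniform measurements.** Define
$$\mathcal T_i=\Big\{t=\sum_{k=1}^{2K}c_kv_k^{\otimes i}:\ c_k\in\mathbb R,\ v_k\text{ sparse},\ |t|\le1\Big\},$$
so that $\mathcal T_0=[-1,1]$. For $r\le\ell\le\delta^{-2}$, write $\ell=rn+j$ with $n=\lfloor\ell/r\rfloor$. A *test of degree $\ell$* is a tensor
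$$Q=t_1\otimes\dots\otimes t_r\otimes t_0,\qquad t_1,\dots,t_r\in\mathcal T_n,\quad t_0\in\mathcal T_j.$$

Split the first sample into $B=\lceil C'_\gamma d_{\rm eff}\log\ell\rceil$ blocks of size $\lfloor N/B\rfloor$. Our assumption on $N$ ensures that $N\ge B$. Let $M(Q)$ be a median of the block averages of $y\langle\mathbf h_\ell(G),Q\rangle$, with $\mathbf h_\ell$ as in (C1).

We claim that, with probability at least $0.99$, all tests of all these degrees satisfy
$$|M(Q)-\langle T_\ell(F),Q\rangle|\le\alpha_\ell:=C_\gamma\sqrt{d_{\rm eff}\log\ell/N}.\tag{2}$$

Each summand has mean $\langle T_\ell(F),Q\rangle$ and second moment at most $K^2+1$. For a fixed $Q$, Chebyshev's inequality shows that a block average deviates by more than $\alpha_\ell$ with probability at most $1/8$. Call such a block bad.

There are at most $\exp(C_\gamma d_{\rm eff})$ choices of sparse subspaces for the vectors in a test. For each choice, $Q$ is a polynomial of degree at most $3\ell$ in $p\le C_\gamma d_{\rm eff}$ real parameters. Given the data, the set of bad blocks is determined by the signs of $2B$ polynomials in these parameters. By (C5), the logarithm of the number of possible sets of bad blocks is at most
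$$C_\gamma d_{\rm eff}+p\log(48e\ell B/p)\le10^{-4}B,$$
provided $C'_\gamma$ is large enough.

Consider the supremum over $Q$ of the fraction of bad blocks. Symmetrization and the maximal inequality for a finite class bound its expectation by $1/8+2\sqrt{2\cdot10^{-4}}<1/4$. By the bounded differences inequality, it reaches $1/2$ with probability at most $e^{-B/8}$. Summing over $\ell\ge3$ proves (2).

Call a model $F'$ *plausible* if $\|F'-\tilde F\|\le\gamma\eta$ and (2) holds with $F'$ in place of $F$. The true model is plausible with probability at least $0.98$.

**Step 3: a few precise measurements.** Choose a plausible pilot model $F^0$, with directions $w_k^0$. For each order $i$ in use, project $\mathcal T_i$ onto the span of the tensors $(w_k^0)^{\otimes i}$.

The projections span a space of dimension at most $K$. Choose elements of $\mathcal T_i$ whose projections form a basis of this space, with volume at least half the supremum over all such bases. Call these elements *anchors*. By Cramer's rule, every $t\in\mathcal T_i$ has a combination $\bar t$ of anchors, with coefficients in $[-2,2]$, such that
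$$\langle t-\bar t,(w_k^0)^{\otimes i}\rangle=0\qquad\text{for all }k.\tag{3}$$

Let $\mathcal A_\ell$ be the set of tests whose factors are all anchors. It has at most $K^{r+1}$ elements. For $Q\in\mathcal A_\ell$, let $\bar M(Q)$ be the average of $y\langle\mathbf h_\ell(G),Q\rangle$ over the second sample.

Condition on the first sample. Since $\sum_\ell\ell^{-r}<\infty$, Markov's inequality gives, with probability at least $0.9$,
$$\sum_{r\le\ell\le\delta^{-2}}\ell^{-r}\sum_{Q\in\mathcal A_\ell}\big(\bar M(Q)-\langle T_\ell(F),Q\rangle\big)^2\le C/N.\tag{4}$$

The estimator returns any plausible model $\hat F$ that satisfies (4) in place of $F$. If a required model does not exist, it returns an arbitrary one. These choices can be made measurable by doubling the thresholds and searching in countable dense subsets.

From now on, we work on the event that $F$ is plausible and satisfies (4). This event has probability above $3/4$. Put $\beta_\ell^2=\sum_{Q\in\mathcal A_\ell}\langle T_\ell(F-\hat F),Q\rangle^2$. Then
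$$\|F-\hat F\|\le2\gamma\eta,\qquad\sum_\ell\ell^{-r}\beta_\ell^2\lesssim1/N.\tag{5}$$

**Step 4: grouping the pathways.** Number the pathways of $F$ and $\hat F$ from $1$ to $2K$. By (C2), some sparse subspace $U$ is within distance $\tau$ of all their index vectors $\omega_k$. Let $\Pi$ be the orthogonal projection onto $U$. Set $v_k=\Pi w_k$, and let $E_U$ denote conditional expectation given $\Pi G$.

Among the indices with $v_k\ne0$, link two when their projected directions are at distance less than $\delta/(4K)$. Fix a connected component $I$. Its projected directions have diameter at most $\delta/2$.

Fix a degree $\ell$. Let $a_k$ be the Hermite coefficient of pathway $k$ in that degree, with its sign reversed if the pathway belongs to $\hat F$. By (C1),
$$\Delta_\ell:=T_\ell\big(E_U(F_I-\hat F_I)\big)=\sum_{k\in I}a_kv_k^{\otimes\ell}.$$
For $\ell\ge r$ with $\ell>\delta^{-2}$, inequality (1) gives
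$$|\Delta_\ell|\lesssim|T_\ell(E_U(F-\hat F))|\le|T_\ell(F-\hat F)|.\tag{6}$$

**Step 5: the two exponents.** Let $r\le\ell\le\delta^{-2}$ and $\kappa=\delta\sqrt\ell$. We prove that
$$|\Delta_\ell|\lesssim\kappa^{-K}\alpha_\ell+\kappa^{-r}\beta_\ell.\tag{7}$$

Take an orthonormal basis $(e_i)$ of the span of the $v_k^{\otimes n}$, and an orthonormal basis $(f_i)$ of the span of the $v_k^{\otimes j}$. Then $e_i\in\mathcal T_n$ and $f_i\in\mathcal T_j$. Define four vectors, each of dimension at most $2K$:
$$z_k=(\langle w_k^{\otimes n},e_i\rangle)_i,\qquad\bar z_k=(\langle w_k^{\otimes n},\bar e_i\rangle)_i,$$
$$b_k=(\langle w_k^{\otimes j},f_i\rangle)_i,\qquad\bar b_k=(\langle w_k^{\otimes j},\bar f_i\rangle)_i.$$
Since $e_i\in U^{\otimes n}$, the vector $z_k$ lists the coordinates of $v_k^{\otimes n}$. Likewise, $b_k$ lists those of $v_k^{\otimes j}$.

Let $\Psi$ be the map from Lemma 8, with separation $\delta/(4K)$. Then $|\Delta_\ell|=|\sum_ka_k\Psi(z_k)\otimes b_k|$. We split each summand as
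$$\Psi(z_k)\otimes b_k=\Psi(\bar z_k)\otimes\bar b_k+\big(\Psi(z_k)-\Psi(\bar z_k)\big)\otimes\bar b_k+\Psi(z_k)\otimes(b_k-\bar b_k).\tag{8}$$

*First term.* Lemma 7, applied to all $2K$ points, bounds its contribution by a constant times
$$\kappa^{-r}\Big|\sum_{k=1}^{2K}a_k\bar z_k^{\otimes r}\otimes\bar b_k\Big|.$$
Each entry of this tensor pairs $T_\ell(F-\hat F)$ with a bounded combination of tests in $\mathcal A_\ell$. The contribution is therefore $O(\kappa^{-r}\beta_\ell)$.

For the other two terms, we treat the two models separately. Let $F'$ be either $F$ or $\hat F$, and let $J$ index its $K$ pathways.

*Second term.* Write
$$\Psi(z)-\Psi(\bar z)=\sum_i(z-\bar z)_i\,\Psi_i(z,\bar z),\qquad\Psi_i(z,\bar z)=\int_0^1\partial_i\Psi\big(\bar z+t(z-\bar z)\big)\,dt.$$
Since $K\ge2$, we have $r-1\ge K$, so $\Psi$ is $C^K$ everywhere. Each $\Psi_i$ is therefore $C^{K-1}$ and homogeneous of degree $r-1$. Its derivatives up to order $K-1$ are $O(\kappa^{-K})$ on the unit sphere.

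Apply Lemma 7 to the $K$ points $(z_k,\bar z_k)$ with $k\in J$. The contribution of $J$ is at most a constant times
$$\kappa^{-K}\max_i\Big|\sum_{k\in J}a_k\,(z_k-\bar z_k)_i\,(z_k,\bar z_k)^{\otimes(r-1)}\otimes\bar b_k\Big|.$$
Up to sign, each entry of this tensor equals $\langle T_\ell(F'),Q\rangle$. Here $Q$ is a product tensor with first factor $e_i-\bar e_i$, and it is a bounded combination of tests.

By (3), $\langle T_\ell(F^0),Q\rangle=0$. Both $F'$ and $F^0$ are plausible, so the entry is $O(\alpha_\ell)$. The contribution is thus $O(\kappa^{-K}\alpha_\ell)$.

*Third term.* Lemma 7, applied to the $K$ points $z_k$ with $k\in J$, bounds the contribution of $J$ by a constant times
$$\kappa^{-(K-1)}\Big|\sum_{k\in J}a_kz_k^{\otimes r}\otimes(b_k-\bar b_k)\Big|.$$
Each entry is again $O(\alpha_\ell)$, this time because the last factor $f_i-\bar f_i$ annihilates the pilot model. As $\kappa\le1$, this proves (7).

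**Step 6: summation.** Since $K\ge2$, the series $\sum_\ell\ell^{-K}\log\ell$ converges. Combining (5), (6) and (7) gives
$$[E_U(F_I-\hat F_I)]^2=\sum_{\ell\ge r}|\Delta_\ell|^2\lesssim\frac{C_\gamma d_{\rm eff}\,\delta^{-2K}+\delta^{-2r}}N+\gamma^2\eta^2\lesssim\gamma^2\eta^2.$$

It remains to undo the projection. A 1-Lipschitz function does not increase variance. Hence
$$\|P_k-E_UP_k\|\le|\omega_k-\Pi\omega_k|\le\tau,\qquad[P_k]\le|\omega_k|.$$

Call a pathway *light* if $|\omega_k|\le4\gamma\eta$. Every other pathway has $v_k\neq0$ and
$$\rho(w_k,v_k)\le\tau/|\omega_k|\le\delta/4.$$
Put each light pathway in a group of its own, and group the others by the components from Step 4. Every group has diameter at most $\delta$, and the total error is $O(\gamma\eta)$. The implied constant does not depend on $\gamma$. Choosing $\gamma$ small enough makes $\hat F$ $(\delta,\eta)$-faithful to $F$. ∎

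### A.4 Proof of Main Theorem: lower bound

We first record when two models have no faithful explanation in common.

**Lemma 9.** *Suppose $F$ has a pathway $P$ with $[P]>2\eta$, at distance more than $3K\delta$ from every other pathway of $F$ and $F'$. Then no model is $(\delta,\eta)$-faithful to both $F$ and $F'$.*

*Proof.* Suppose $F''$ is faithful to both. Link two of the $3K$ pathways if they share a group in either partition. The component $I$ containing $P$ has diameter at most $3K\delta$, so $F_I=P$ and $F'_I=0$. Hence
$$[P]\le[F_I-F''_I]+[F''_I-F'_I]\le2\eta,$$
a contradiction. ∎

Let $\Sigma$ be the identity. Set $h=C_1\delta$ and $A=C_1\eta$ for a large constant $C_1$. We take $\delta$ and $\eta$ small enough that $2Kh\le1$ and $4^KA\le1/2$.

For a unit vector $v\ge0$ with $v_1=0$, and an integer $0\le j<2K$, put
$$R_{j,v}(x)=A\cos(x_1+jh\,v\cdot x).$$
These functions have four properties.

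1. *They are pathways.* Dividing the linear form by its $\ell_1$ norm places it in the simplex. So $bR_{j,v}$ is a pathway for every $|b|\le4^K$, provided $4^KA(1+2Kh\|v\|_1)\le1$. This holds whenever $\|v\|_1\le c/(\delta\eta)$.

2. *They are not negligible.* The degree-$2K$ Hermite coefficient of $\cos(\sigma t)$ has modulus $e^{-\sigma^2/2}\sigma^{2K}/\sqrt{(2K)!}$. Here $1\le\sigma\le\sqrt2$, so $[R_{j,v}]>2\eta$ when $C_1$ is large.

3. *Their directions are separated.* Let $u$ be the first coordinate vector. If $z,z'\perp u$ have norm at most one, then $\rho(u+z,u+z')\ge|z-z'|/2$. Thus $R_{j,v}$ and $R_{j',v'}$ are more than $3K\delta$ apart whenever $|jv-j'v'|^2\ge1/2$, again for large $C_1$.

4. *They nearly cancel.* We have $\sum_{j=0}^m(-1)^j\binom mje^{ijt}=(1-e^{it})^m$ and $|1-e^{it}|\le|t|$. Therefore
$$\Big|\sum_{j=0}^m(-1)^j\binom mjR_{j,v}(x)\Big|\le Ah^m|v\cdot x|^m.\tag{9}$$

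The Kullback–Leibler divergence between the laws of the data under $F$ and $F'$ is $N\|F-F'\|^2/2$.

**The dimension-free term.** Let $v$ be the second coordinate vector and $m=2K-1$. Let $F$ consist of the pathways $\binom mjR_{j,v}$ with $j$ even, and $F'$ of those with $j$ odd. Each model has $K$ pathways, and (9) gives
$$\|F-F'\|\lesssim\eta\,\delta^{2K-1}.$$
By Lemma 9, a successful estimator distinguishes $F$ from $F'$ with probability at least $3/4$. Pinsker's inequality then gives $N\gtrsim\eta^{-2}\delta^{-(4K-2)}$.

Since $F'$ is not $(\delta,\eta)$-faithful to $F$, this pair also proves the optimality claim in Corollary 4.

**The dimension term.** If $s$ is bounded by a constant, then $d=s$ is too, because $\delta\eta$ is small. The previous bound then suffices, since $2K\le4K-2$. We may therefore assume that $s$ is large.

Let $s'=\lfloor c's\rfloor$ for a small constant $c'$. Apply (C6) to the subsets of $\{2,\dots,d\}$ of size $s'$, and normalize their indicator vectors. This gives a set $\mathcal V$ of nonnegative unit vectors with
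$$\log|\mathcal V|\gtrsim d_{\rm eff},\qquad\|v\|_1=\sqrt{s'}\le c/(\delta\eta),\qquad\langle v,v'\rangle\le3/4\quad(v\ne v').$$
For $v\in\mathcal V$, define the model
$$F_v=\sum_{j=1}^K(-1)^{j+1}\binom KjR_{j,v}.$$

For $v\ne v'$ and $j,j'\ge1$,
$$|jv-j'v'|^2\ge(j-j')^2+jj'/2\ge1/2.$$
Lemma 9 therefore applies to every pair of these models, so a successful estimator identifies $v$.

By (9) with $m=K$, every $F_v$ is within $O(\eta\delta^K)$ in $L^2$ of the same function $A\cos x_1$. Fano's inequality gives
$$\tfrac34\log|\mathcal V|-\log2\lesssim N\eta^2\delta^{2K}.$$
Hence $N\gtrsim d_{\rm eff}\,\eta^{-2}\delta^{-2K}$. This completes the proof of Theorem 1. ∎

*Proof of Proposition 5.* Let $q=2K-2$ and $L=c\eta^{-1/q}$. Repeat the even–odd construction above, with the cosine replaced by
$$t\mapsto\max\{-L,\min\{t,L\}\}^q.$$
If $c$ is small compared with $1/C_1$, all the terms are pathways. For small $\eta$, the level $L$ is large, so each term has $[\,\cdot\,]_q\gtrsim A$. The proof of Lemma 9 works for this seminorm as well, so a successful estimator must distinguish the two models.

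A difference of order $2K-1$ annihilates polynomials of degree $q$. The two models therefore agree whenever $|x_1|+|x_2|\le L$. The total variation distance between the laws of their data is at most $4Ne^{-L^2/8}$. It must be at least $1/2$, which proves the claim. ∎

### A.5 Proof of Theorem 6

In this section, norms are taken under $\nu$, and constants may depend on $K,d,p_0,\eta$.

For the lower bound, use the even–odd pair from Section A.4. Since $[\cos x_1]>0$ under $\nu$, Lemma 9 applies for a suitable $C_1$. By (9), the two models differ by $O(\delta^{2K-1})$ uniformly on the cube. Pinsker's inequality gives the bound for every $\mu$.

For the upper bound, let $\mathcal H_\ell$ be the space of polynomials of degree at most $\ell$ that are orthogonal to all polynomials of lower degree. Let $q_\ell$ be the monic orthogonal polynomials for the law of $x_1$ under $\nu$.

Fix a unit vector $w$. Given $w\cdot x=t$, the orthogonal part of $x$ is uniform on a ball of radius $\sqrt{1-t^2}$, and its odd moments vanish. Conditioning on $w\cdot x$ therefore maps polynomials to polynomials without raising their degree. It follows that $q_\ell(w\cdot x)\in\mathcal H_\ell$. The $\mathcal H_\ell$-component of any ridge function in direction $w$ is thus a multiple of $q_\ell(w\cdot x)$.

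Taking the top-degree part is a linear isomorphism from $\mathcal H_\ell$ to the symmetric tensors of order $\ell$. It sends $q_\ell(w\cdot x)$ to $w^{\otimes\ell}$. Inequality (1) therefore holds for these components, with a constant that now depends on $\ell$ and $d$.

By Jackson's theorem, every pathway is within $O(1/L)$ of a polynomial of degree $L$, uniformly on the ball. Fix $L$ so that this error is at most $\eta/(4K)$. Let $(\pi_j)$ be an orthonormal basis of the polynomials of degree at most $L$. Grouping the pathways as in Corollary 4 gives
$$\sum_I[F_I-\hat F_I]\le\frac\eta2+C\delta^{-(2K-1)}\max_j\Big|\int(F-\hat F)\,\pi_j\,d\nu\Big|.\tag{10}$$

It remains to estimate these finitely many integrals without knowing $\mu$. Using only the features, choose weights $\lambda_i\in[0,1/p_0]$ that minimize
$$\sup_{F',\,j}\Big|\frac1N\sum_{i=1}^N\lambda_iF'(x^i)\pi_j(x^i)-\int F'\pi_j\,d\nu\Big|,$$
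where $F'$ ranges over all models.

The choice $\lambda_i=\frac{d\nu}{d\mu}(x^i)$ is feasible, and it makes the expression a centered empirical process. By (C3) and a net of the simplex, the models have uniform-norm entropy $O(1/\epsilon)$ on the cube. Dudley's entropy bound then shows that the expected minimum is $O(N^{-1/2})$.

The weights are bounded and independent of the noise. Hence $\frac1N\sum_i\lambda_iy^i\pi_j(x^i)$ estimates $\int F\pi_j\,d\nu$ with expected error $O(N^{-1/2})$. Choose a model $\hat F$ whose integrals minimize the largest discrepancy from these estimates, to within $N^{-1/2}$.

By Markov's inequality, the maximum in (10) is $O(N^{-1/2})$ with probability at least $3/4$. Taking $N\ge C\delta^{-(4K-2)}$ finishes the proof. ∎

### A.6 Some classic lemmas

The following known results were used above.

**(C1) Hermite expansion** (Janson, 1997). For a standard Gaussian vector $G$, there are symmetric-tensor-valued polynomials $\mathbf h_\ell$ such that $\mathbb E\langle\mathbf h_\ell(G),Q\rangle^2\le|Q|^2$ for every tensor $Q$ of order $\ell$. For $H\in L^2$, the tensors $T_\ell(H)=\mathbb E[H\,\mathbf h_\ell(G)]$ satisfy
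$$[H]_{\ell_0}^2=\sum_{\ell\ge\ell_0}|T_\ell(H)|^2.$$
If $H=g(\langle w,G\rangle)$ with $|w|=1$, then $T_\ell(H)=a_\ell w^{\otimes\ell}$, where $a_\ell$ is the $\ell$th normalized Hermite coefficient of $g$. For an orthogonal projection $\Pi$, conditioning on $\Pi G$ replaces $T_\ell(H)$ by $\Pi^{\otimes\ell}T_\ell(H)$.

**(C2) Maurey's lemma.** A point in the convex hull of vectors of Euclidean norm at most one is within $n^{-1/2}$ of an average of $n$ of them, with repetitions allowed.

**(C3) Kolmogorov–Tikhomirov.** For $\epsilon\le1$, the 1-Lipschitz functions from an interval of length at most two to $[-1,1]$ have a uniform $\epsilon$-net of log-size $O(1/\epsilon)$.

**(C4) Least squares over a finite class** (Bernstein's inequality and a union bound; cf. Barron, 1991). Suppose the regression function $F$ and all members of a finite class $\mathcal G$ are bounded by $K$, and the noise is standard Gaussian. With probability at least $0.99$, the least squares estimator $\tilde F$ over $\mathcal G$ satisfies
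$$\|\tilde F-F\|^2\lesssim\min_{H\in\mathcal G}\|H-F\|^2+\frac{\log(2|\mathcal G|)}N.$$

**(C5) Warren's bound** (see Goldberg and Jerrum, 1995). If $n\ge p$, then $n$ real polynomials of degree at most $D$ in $p$ variables realize at most $(8eDn/p)^p$ sign patterns in $\{-,0,+\}^n$.

**(C6) Varshamov–Gilbert** (Massart, 2007, Lemma 4.10). If $1\le k\le n/4$, there is a family of $k$-element subsets of $\{1,\dots,n\}$ whose pairwise symmetric differences have size at least $k/2$, and whose log-cardinality is at least $0.2\,k\log(n/k)$.

| Notation | Meaning |
|---|---|
| $N,\ d,\ K$ | Numbers of samples, features and pathways |
| $\rho$ | Sine of the angle between two directions |
| $[H]$ | $L^2$ distance to the polynomials of degree at most $2K-2$ |
| $\delta,\ \eta$ | Resolution and total error of an explanation |
| $d_{\rm eff}$ | Effective dimension $s\log(ed/s)$ |
| $T_\ell$ | Hermite tensor of degree $\ell$ |
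| $\alpha_\ell,\ \beta_\ell$ | Errors of the uniform and the selected measurements |
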